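# On Partially Damped Negative Imaginary Networks: One Controlled Line Stabilizes the Whole Energy Well of Almost Every Lossless Power System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-based negative imaginary (NI) control can be introduced into a power grid line by line. Its consensus guarantees, however, are local, and they require strict dissipation at every generator or on every line. We ask what a single line achieves in the lossless swing model. An energy well is a bounded component of a sublevel set of the Lur'e-Postnikov function. We prove that, if the injections avoid finitely many rational hyperplanes, a locally asymptotically stable equilibrium attracts every well in which it is the only equilibrium, however sparse the dissipation. Now fix any connected topology and any inertias. For all line capacities and injections outside a proper algebraic set, batteries of arbitrarily small power rating on any one line give exponential convergence throughout such a well, even if no generator is damped. The proof uses the transcendence of the energy function of a loaded grid. We obtain no bound on the decay rate and no conclusion outside the wells.

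## 1. Introduction

Batteries driven by angle measurements offer a way to obtain more from existing transmission lines. Chen et al. (2024a) placed this idea within NI systems theory (Lanzon and Petersen, 2008; Shi et al., 2023) and showed that a grid can be converted to NI control one line at a time. Their consensus theorems are local, and they assume output strictness at every node or on every edge. In their application every generator is damped, so the grid is locally stable before any line is converted. Generator damping is small and uncertain, and the classical transient stability model omits it. How many lines must be converted if the damping has to come from the batteries?

For small signals the answer is known. Partial damping succeeds when every oscillatory mode is visible where energy is dissipated (Gholami and Sun, 2022). Such visibility is typical when the weights of a connected graph are generic; see Poignard et al. (2018) for closely related spectral results.

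Transient stability concerns large signals. By LaSalle's principle, as in damping control (Jurdjevic and Quinn, 1978), one must exclude *hidden motions*: oscillations of finite amplitude during which the controlled line keeps a constant angle. Linearization says nothing about them. The established argument for nonlinear networks passes the state of rest from a node to its only remaining neighbor. It underlies the graph condition of Cuneo et al. (2018), and it appears as a zero forcing condition in the linear theory of Koerts et al. (2017). On a star with $N$ nodes it needs $N-2$ damped nodes.

Excluding hidden motions resembles Saari's conjecture in celestial mechanics, which asks whether one constant observable forces a relative equilibrium. Moeckel (2005) proved the planar three-body case with computer assistance. Schmah and Stoica (2007) proved a version for generic vector fields. Their perturbations are not available here, because a swing network has only finitely many parameters.

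This paper makes two contributions, both for the lossless swing model.

1. **Local stability determines regional stability.** If the injections avoid finitely many rational hyperplanes, a locally asymptotically stable equilibrium attracts any energy well in which it is the only equilibrium (Theorem 2). The pattern of damping and NI control is arbitrary.
2. **One line suffices.** For every connected graph, all inertias, and all capacities and injections outside a proper algebraic set, any one controlled line or any one damped generator gives convergence on such a well around the operating point (Theorem 3). The batteries may saturate at an arbitrarily small rating (Theorem 4). This addresses, within the wells, the saturation question with which Chen et al. (2024a) conclude.

The idea is as follows. Hidden motions form an algebraic set, while the energy contains a term linear in the angles and is transcendental. A hidden motion of least energy would force these two structures to agree along an algebraic curve. Residues then give an integer relation among the injections. The residue step is classical in the theory of logarithmic differentials (see Ax, 1971). We know of no earlier use of it in LaSalle's principle for power networks.

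Section 2 proves a result on invariant sets. Section 3 establishes convergence for networked NI systems. Section 4 treats a power system with one controlled line.

## 2. An Initial Result on Invariant Sets

In this section, we show that the energy minimizers of an invariant semialgebraic set cannot move in angle, unless the linear part of the energy satisfies an integer relation.

### 2.1 Definitions

Let $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$ and $\mathcal M=\mathbb T^m\times\mathbb R^r$, with points $z=(\theta,v)$. We embed $\mathcal M$ in $\mathbb R^{2m+r}$ by the coordinates $(\cos\theta_j,\sin\theta_j,v)$. The words *polynomial* and *semialgebraic* refer to these coordinates.

A family $\{Z_a\}_{a\in\mathbb R^d}$ of subsets of $\mathcal M$ is semialgebraic if $\{(a,z):z\in Z_a\}$ is semialgebraic. We write $\widetilde Z_a$ for the preimage of $Z_a$ in $\mathbb R^m\times\mathbb R^r$.

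We use three standard facts (Bochnak et al., 1998, Chapter 2).

- **(F1)** A set defined from semialgebraic sets by a first-order formula is semialgebraic.
- **(F2)** A semialgebraic set is a finite union of cells. Each cell is a point, or the image of an open cube under a real-analytic semialgebraic map. A real-analytic semialgebraic function of one variable is algebraic.
- **(F3)** A semialgebraic subset of a Euclidean space that has measure zero lies in the zero set of a nonzero polynomial.

**Definition 1.** Let $E_a(z)$ be a polynomial in $(a,z)$, and let $p\in\mathbb R^m$. The associated *tilted energy* on $\mathbb R^m\times\mathbb R^r$ is
$$H(z)=E_a(z)-p^\top\theta. \tag{1}$$

**Definition 2.** A *well* of a continuous function $W$ on a Euclidean space is a bounded connected component $\Omega$ of a set $\{W<c\}$.

A well is open, and $\Omega\cap\{W\le c'\}$ is compact for every $c'<c$. It is forward invariant if $W$ does not increase along trajectories. Wells are the stability region estimates of the energy method in power systems (Chiang and Thorp, 1989).

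### 2.2 Minimizers of a Tilted Energy

**Lemma 1.** *Consider a semialgebraic family $\{Z_a\}$ and polynomials $E_a$ as above. There is a finite set $\mathcal K\subset\mathbb Z^m\setminus\{0\}$ with the following property. For every $a$, and every $p$ such that $k^\top p\ne0$ for all $k\in\mathcal K$, the local minimizers of $H$ on $\widetilde Z_a$ have only finitely many angle vectors modulo $2\pi$.*

*Proof.* First, we enclose the local minimizers in a semialgebraic set. The differential
$$dH=dE_a-\sum_j p_j\,(\cos\theta_j\,d\sin\theta_j-\sin\theta_j\,d\cos\theta_j)$$
is a polynomial one-form on $\mathcal M$. Let $T_zZ_a$ be the set of limits of $(z_\nu-z)/t_\nu$, where $z_\nu\in Z_a$ and $t_\nu\downarrow0$. Define
$$C_{a,p}=\{z\in Z_a:\ dH_z(\xi)\ge0\text{ for all }\xi\in T_zZ_a\}.$$
By (F1), this is a semialgebraic family with parameters $(a,p)$. Every local minimizer projects into $C_{a,p}$.

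Second, suppose that $C_{a,p}$ has infinitely many angle vectors. Then the angle vector is nonconstant on one of its cells. Restricting the parametrization of that cell to a segment gives an analytic semialgebraic arc $\gamma:(0,1)\to C_{a,p}$ with nonconstant angle vector.

Both $\gamma'(s)$ and $-\gamma'(s)$ belong to $T_{\gamma(s)}Z_a$. Hence $dH(\gamma'(s))=0$ for all $s$. Put $e=E_a\circ\gamma$ and $\zeta_j=\exp(\mathrm i\theta_j)\circ\gamma$. Then
$$\mathrm i\,de=\sum_{j=1}^m p_j\,\frac{d\zeta_j}{\zeta_j}. \tag{2}$$

The functions $e,\zeta_1,\dots,\zeta_m$ are algebraic in $s$. They generate a finite extension of $\mathbb C(s)$, which is the field of meromorphic functions on a compact Riemann surface. Equation (2) is an identity of meromorphic differentials on that surface.

Some $\zeta_j$ is nonconstant, so it has a zero. Let $k\in\mathbb Z^m\setminus\{0\}$ list the orders of $\zeta_1,\dots,\zeta_m$ at that point. An exact differential has zero residue. Taking residues in (2) gives $k^\top p=0$.

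Third, let $\mathcal B$ be the set of those $p$ for which some $C_{a,p}$ has infinitely many angle vectors. A semialgebraic set is infinite exactly when it has a non-isolated point. Thus $\mathcal B$ is semialgebraic by (F1).

We have shown that $\mathcal B$ is covered by the countably many hyperplanes $k^\top p=0$ with $k\in\mathbb Z^m\setminus\{0\}$. Consider one cell of $\mathcal B$. By Baire's theorem, some $k^\top p$ vanishes on an open part of its parametrizing cube. By analyticity, it vanishes on the whole cell. Choosing one such $k$ for each cell gives $\mathcal K$. $\square$

**Theorem 1.** *Let $p$ satisfy the condition of Lemma 1. Let $Y$ be a nonempty, relatively open subset of $\widetilde Z_a$. Suppose that $Y$ is forward invariant under a continuous flow along which $H$ does not increase, and that $H$ attains its minimum on $Y$. Then $Y$ contains a forward trajectory on which $\theta$ is constant.*

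*Proof.* Start at a minimizer of $H$ on $Y$. Every later point of the trajectory is also a minimizer. Since $Y$ is relatively open, these points are local minimizers on $\widetilde Z_a$. By Lemma 1, the continuous function $\theta(t)$ takes finitely many values modulo $2\pi$. It is therefore constant. $\square$

**Remark 1.** The condition on $p$ cannot be omitted from Theorem 1. For a pendulum without applied torque, each small closed orbit is an invariant algebraic curve on which the energy is constant. Under a nonzero constant torque, no closed orbit is semialgebraic.

## 3. Convergence of Networked NI Systems

In this section, we apply Theorem 1 to a network in which only some nodes and edges dissipate energy.

### 3.1 Settings for Networked NI Systems

**Network Setting.** Consider a connected graph with $N\ge2$ nodes and edge set $\mathcal L$. Let $q_l\in\mathbb R^N$ be the column of the incidence matrix that belongs to edge $l$. Put $n=N-1$.

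**Node Plants.** Node $i$ has angle $\delta_i$, frequency deviation $\omega_i=\dot\delta_i$, inertia $M_i>0$ and damping $D_i\ge0$. From power to angle, it is NI with storage $M_i\omega_i^2/2$. It is output strictly NI only if $D_i>0$. We write $M$ and $D$ for the corresponding diagonal matrices.

**Edge Controllers.** Edge $l$ has angle $u_l=q_l^\top\delta$ and carries the power $K_l\sin u_l$, where $K_l>0$. On a subset $\mathcal F\subseteq\mathcal L$, batteries at the two ends inject $y_l$ and $-y_l$, where
$$\dot x_l=f_l(x_l,u_l),\qquad y_l=h_l(x_l,u_l). \tag{3}$$
The functions $f_l$ and $h_l$ are locally Lipschitz. They need not be algebraic or analytic.

**Assumption 1.** For each $l\in\mathcal F$ there is a $C^1$ function $S_l(x_l,u_l)$ such that
$$\frac{\partial S_l}{\partial u_l}=-h_l,\qquad \frac{\partial S_l}{\partial x_l}f_l\le0 .$$
If the second expression vanishes along a solution on a time interval, then $x_l$ and $u_l$ are constant on that interval.

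Thus $S_l=V_l(x_l)-\int_0^{u_l}h_l(x_l,\sigma)\,d\sigma$ has the Lur'e-Postnikov form, and the inequality is the NI dissipation inequality of Chen et al. (2024b). Assumption 1 holds for the output strictly NI controllers of Chen et al. (2024a) under their Assumptions 2 and 3. In particular, it holds for their first-order battery controller.

**Feedback System.** Let $P\in\mathbb R^N$ be constant injections with $\mathbf 1^\top P=0$. The network obeys
$$\dot\delta=\omega,\qquad M\dot\omega=-D\omega+P-\sum_{l\in\mathcal L}q_lK_l\sin u_l+\sum_{l\in\mathcal F}q_ly_l. \tag{4}$$
We use the relative angles $\theta_i=\delta_i-\delta_N$ for $i\le n$. We write $z=(\theta,\omega)$ and $p=(P_1,\dots,P_n)^\top$.

If $D=0$, then $\mathbf 1^\top M\omega$ is conserved. In that case we work in the center-of-inertia frame, and the state space is restricted to $\mathbf 1^\top M\omega=0$. To cover both cases, put
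$$\Gamma=D\ \text{ if }D\ne0,\qquad \Gamma=\mathbf 1^\top M\ \text{ if }D=0 .$$
In either case $\Gamma\mathbf 1\ne0$, and $\Gamma\omega=0$ implies $D\omega=0$.

The network energy and the Lur'e-Postnikov function are
$$H=\tfrac12\omega^\top M\omega-\sum_{l\in\mathcal L}K_l\cos u_l-p^\top\theta,\qquad W=H+\sum_{l\in\mathcal F}S_l .$$
The function $H$ has the form (1). Along solutions of (3)–(4),
$$\dot W=-\omega^\top D\omega+\sum_{l\in\mathcal F}\frac{\partial S_l}{\partial x_l}f_l\le0. \tag{5}$$

At an equilibrium, define the weighted Laplacian $L=\sum_l K_l\cos(u_l)\,q_lq_l^\top$.

**Definition 3.** An equilibrium *passes the modal test* if there is no $\lambda\in\mathbb R$ and no nonconstant vector $\xi\in\mathbb R^N$ such that
$$L\xi=\lambda M\xi,\qquad \lambda D\xi=0,\qquad q_l^\top\xi=0\quad(l\in\mathcal F).$$

### 3.2 Main Results

Fix $\bar u,\bar y\in\mathbb R^{\mathcal F}$. We call (4) with $y\equiv\bar y$ the *frozen system*. Let $Z(\bar u,\bar y)\subset\mathbb T^n\times\mathbb R^N$ consist of the states whose frozen trajectory satisfies
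$$\Gamma\omega\equiv0,\qquad u_l\equiv\bar u_l\pmod{2\pi}\quad(l\in\mathcal F). \tag{6}$$

**Lemma 2.** *For a given graph and set $\mathcal F$, the sets $Z(\bar u,\bar y)$ form a semialgebraic family as all numerical parameters vary. An equilibrium in $Z(\bar u,\bar y)$ that passes the modal test is an isolated point of that set.*

*Proof.* Treat the cases $D=0$ and $D\neq0$ separately, and take $(M,M^{-1},D,K,P,\bar y,\cos\bar u,\sin\bar u)$ as parameters. The frozen vector field is polynomial in the state and the parameters. So are the functions
$$\Gamma\omega,\qquad \cos u_l-\cos\bar u_l,\qquad \sin u_l-\sin\bar u_l .$$
Frozen solutions are analytic and exist for all time. Hence (6) holds exactly when these functions and all their Lie derivatives vanish at the initial state. By Hilbert's basis theorem, finitely many of these polynomials suffice for all parameter values. This proves the first claim.

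For the second claim, linearize the frozen system at the equilibrium, with outputs $\Gamma\omega$ and $u_l$ for $l\in\mathcal F$. Suppose this linearization is unobservable. By the Hautus test it has an eigenvalue $s$ and an eigenvector $(\xi,\eta)$, with $\xi$ defined modulo $\mathbf 1$, such that
$$s\xi=\eta\pmod{\mathbf 1},\qquad sM\eta=-L\xi,\qquad \Gamma\eta=0,\qquad q_l^\top\xi=0\quad(l\in\mathcal F).$$

- If $s=0$, then $\eta$ is a multiple of $\mathbf 1$, so $\eta=0$. Thus $\xi$ is nonconstant and $L\xi=0$.
- If $s\ne0$, then $\eta$ is nonconstant. It satisfies $L\eta=-s^2M\eta$, $D\eta=0$ and $q_l^\top\eta=0$ for $l\in\mathcal F$. The number $-s^2$ is real because $L$ is symmetric.

Taking a real or imaginary part contradicts the modal test in both cases. The linearization is therefore observable.

It follows that finitely many Lie derivatives of the outputs form a map whose differential is injective at the equilibrium. This map is injective nearby, and it is constant on the nearby part of $Z(\bar u,\bar y)$. Hence the equilibrium is isolated. $\square$

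Apply Lemma 1 to the families in Lemma 2. Let $\mathcal K_N$ be the union of the resulting finite sets over all graphs on $N$ nodes and all choices of $\mathcal F$. This finite set depends only on $N$.

**Assumption 2.** The injections satisfy $k^\top p\ne0$ for all $k\in\mathcal K_N$.

Assumption 2 defines an open dense set of full measure. We do not compute $\mathcal K_N$. An explicit sufficient condition is that $P_1,\dots,P_{N-1}$ are linearly independent over $\mathbb Q$.

**Theorem 2.** *Consider the feedback system (3)–(4) under Assumptions 1 and 2. Let $\Omega$ be a well of $W$.*

*(a) If every equilibrium in $\Omega$ passes the modal test, then every trajectory starting in $\Omega$ approaches the set of equilibria in $\Omega$. In particular, $\omega(t)\to0$.*

*(b) If $\Omega$ contains exactly one equilibrium, then that equilibrium is Lyapunov stable. It attracts all of $\Omega$ if and only if it attracts some neighborhood of itself.*

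*Proof.* First, consider a trajectory starting in $\Omega$. By (5), its limit set is a compact invariant subset of $\Omega$ on which $W$ is constant. Let $(z_0,\bar x)$ be a point of this limit set.

By (5) and Assumption 1, the trajectory through this point has $\Gamma\omega\equiv0$. Its controller states, inputs and outputs are constants $\bar x$, $\bar u$ and $\bar y$. In particular, $f_l(\bar x_l,\bar u_l)=0$. Define
$$Y_0=\{z\in\widetilde Z(\bar u,\bar y):\ u_l=\bar u_l\ (l\in\mathcal F),\ (z,\bar x)\in\Omega\}.$$
This set contains $z_0$ and is relatively open in $\widetilde Z(\bar u,\bar y)$.

For $z\in Y_0$, the frozen trajectory together with $x\equiv\bar x$ solves (3)–(4). On $Y_0$ the difference $W-H$ is constant, and $H$ is conserved along these trajectories. Therefore $Y_0$ is invariant, and $Y_0\cap\{H\le H(z_0)\}$ is compact.

Second, we claim that the equilibria in $Y_0$ are isolated points of $Y_0$. In case (a), this is Lemma 2.

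In case (b), note that $W$ attains its minimum on $\Omega$. The forward trajectory of a minimizer consists of minimizers. It therefore has $\omega\equiv0$, and it has constant $x$ by Assumption 1. Hence the unique equilibrium is the unique minimizer of $W$, which proves Lyapunov stability.

Now assume that this equilibrium attracts a neighborhood. If it lies in $Y_0$, then each sufficiently close point of $Y_0$ converges to it while $W$ stays constant. Such a point minimizes $W$, so it is the equilibrium itself. This proves the claim.

Third, suppose that $z_0$ is not an equilibrium. Let $Y$ be $Y_0$ with its equilibria removed. Then $Y$ is nonempty, invariant and relatively open. Since the removed points are isolated, $Y\cap\{H\le H(z_0)\}$ is still compact. Thus $H$ attains its minimum on $Y$.

By Theorem 1 and Assumption 2, some trajectory in $Y$ has constant $\theta$. Along it, $\omega$ is a multiple of $\mathbf 1$ and $\Gamma\omega=0$. Hence $\omega\equiv0$, and the trajectory is an equilibrium. This contradicts the definition of $Y$.

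Every limit point is therefore an equilibrium. This proves (a) and the sufficiency in (b). The necessity in (b) is immediate. $\square$

**Remark 2.** If node $N$ is damped, generic inertias can take the place of generic injections. It is enough that no $k\in\mathcal K_N$ is orthogonal to both $p$ and $\mu=(M_1,\dots,M_n)^\top$. This includes $P=0$.

Indeed, along a trajectory in $Y$ the derivative of $\mu^\top\theta$ equals the constant $\mathbf 1^\top M\omega$. This constant is zero because $Y$ is bounded. So $H-\beta\mu^\top\theta$ is conserved on $Y$, and for small $\beta$ it still attains its minimum there. Theorem 1 applies to the tilt $p+\beta\mu$ for all but finitely many such $\beta$.

## 4. Application to Power Transmission Systems

In this section, the nodes are generator buses and the edges are lossless lines. A *power flow solution* is an equilibrium of (4) with zero battery output.

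### 4.1 Modes of a Generic Transmission Network

The following lemma is a linear genericity statement in the spirit of Poignard et al. (2018). We prove the form that we need.

**Lemma 3.** *Fix a connected graph and the inertias. For all $(K,p)$ outside a proper algebraic set, every power flow solution has these properties:*

1. *The kernel of $L$ is spanned by $\mathbf 1$.*
2. *No eigenvector of $M^{-1}L$ has a zero entry.*
3. *Every nonconstant eigenvector $\xi$ satisfies $q_l^\top\xi\ne0$ for every line $l$.*

*Proof.* Write $L=\sum_lw_lq_lq_l^\top$, and first regard the real weights $w_l$ as free. Each property is the nonvanishing of polynomials in $w$.

- For the first property, use a principal minor of $L$ of order $N-1$.
- For the second, use the determinant of the rows $e_i^\top(M^{-1}L)^j$, $0\le j<N$, for each bus $i$.
- For the third, use the Gram determinant of the rows $q_l^\top(M^{-1}L)^j$, $0\le j<N-1$, for each line $l$.

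The last two descriptions follow from the Hautus test, applied on $\mathbb R^N$ and on $\mathbb R^N/\mathbb R\mathbf 1$. Here we use that $M^{-1}L$ is diagonalizable.

We show that none of these polynomials is identically zero. Fix a line $l$ and a spanning tree containing it. Give all other lines weight zero. Choose positive weights on the tree so that:

- **(i)** at each bus, no two branches share an eigenvalue when that bus is clamped at zero;
- **(ii)** the two subtrees obtained by deleting $l$ share no positive eigenvalue.

Each requirement compares spectra that depend on disjoint sets of weights. Scaling one set of weights scales its spectrum. Thus each requirement fails only on a null set, and a suitable choice exists.

The first property holds because the tree weights are positive. Suppose that an eigenvector has a zero entry. Then some bus with zero entry has a neighbor with nonzero entry. The eigenvalue equation at that bus forces a second such neighbor. The two corresponding branches share the eigenvalue, contrary to (i).

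Next suppose that an eigenvector satisfies $q_l^\top\xi=0$. Its restrictions to the two subtrees are nonzero, and both are eigenvectors for the same eigenvalue. By (ii) this eigenvalue is zero, so $\xi$ is constant. This shows that all the polynomials are nonzero.

Finally, substitute $w_l=K_l\cos u_l$. The product of the polynomials becomes a nonzero analytic function of $(K,\theta)$, since $w=K$ at $\theta=0$. Its zero set has measure zero. The power flow equations define a polynomial map $(K,\theta)\mapsto(K,p)$ between manifolds of equal dimension. The image of that zero set is semialgebraic and has measure zero. Fact (F3) completes the proof. $\square$

Let $\mathcal A$ be the union of the exceptional set in Lemma 3 and the hyperplanes excluded by Assumption 2. It is a proper algebraic set that depends only on the graph and the inertias.

**Theorem 3.** *Fix a connected graph and the inertias, and let $(K,p)\notin\mathcal A$. Suppose that at least one line has a controller or at least one generator is damped, and that Assumption 1 holds. Let $\Omega$ be a well of $W$ whose equilibria all have zero battery output. Then every trajectory starting in $\Omega$ approaches the set of these equilibria. In particular, an operating point with zero battery output attracts every well in which it is the only equilibrium.*

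*Proof.* The equilibria in $\Omega$ are power flow solutions. If $\mathcal F\ne\emptyset$, they pass the modal test by the third property in Lemma 3. If $D\ne0$, they pass it by the first two properties. Theorem 2(a) applies. $\square$

**Remark 3.** Some exceptional set is unavoidable. Attach two identical, undamped generators with zero injection to one bus by identical uncontrolled lines. They can swing in opposition forever without affecting the rest of the grid.

### 4.2 A Single Line with Saturated Batteries

Choose one line $l$, and write $u=u_l$ and $q=q_l$. For a power rating $b>0$ and parameters $\kappa,\tau>0$, consider
$$\tau\dot x=u-x,\qquad y=-\operatorname{sat}_b\big(\kappa(u-x)\big), \tag{7}$$
where $\operatorname{sat}_b$ clips its argument to $[-b,b]$. This controller uses only the angle across its own line. It needs neither the network parameters nor the operating point.

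**Theorem 4.** *Fix a connected graph and the inertias, and let $(K,p)\notin\mathcal A$. Let $D\ge0$ be arbitrary, with $D=0$ allowed. Let $\Omega_0$ be a well of $H$ containing exactly one power flow solution $\bar z$. Install (7) on any one line, with any $b,\kappa,\tau>0$.*

*(a) If $z(0)\in\Omega_0$ and $x(0)=u(0)$, then $z(t)$ remains in $\Omega_0$ and converges exponentially to $\bar z$. The total energy $\int_0^\infty|y|\,dt$ exchanged by each battery is finite.*

*(b) For any compact set of these initial states, convergence to an exponentially stable equilibrium persists under all sufficiently $C^1$-small perturbations of the closed-loop vector field on its state space.*

*Proof.* Put
$$S(x,u)=\int_0^{u-x}\operatorname{sat}_b(\kappa\sigma)\,d\sigma\ \ge0 .$$
Then $\partial S/\partial u=-y$ and
$$\frac{\partial S}{\partial x}\dot x=-\frac{u-x}{\tau}\operatorname{sat}_b\big(\kappa(u-x)\big)\le0 .$$
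Equality forces $u=x$ and hence $\dot x=0$. Thus Assumption 1 holds.

Let $c$ be the level of $\Omega_0$, and define
$$\Omega=\{(z,x):z\in\Omega_0,\ H(z)+S(x,u)<c\}.$$
This set is bounded because $S\to\infty$ as $|u-x|\to\infty$. It is connected, since $x$ can be moved to $u$ without increasing $S$. As $W\ge H$, it is a component of $\{W<c\}$.

Thus $\Omega$ is a well that contains all the stated initial states. At any equilibrium $x=u$ and $y=0$, so $\Omega$ contains exactly one equilibrium. Theorem 3 shows that it attracts $\Omega$.

We next examine the linearization. The point $\bar z$ minimizes $H$ on $\Omega_0$. By Lemma 3, $L$ is therefore positive definite modulo $\mathbf 1$. Let $(\xi,\eta,\chi)$ be the deviations of angle, frequency and controller state. The quadratic form
$$\tfrac12\eta^\top M\eta+\tfrac12\xi^\top L\xi+\tfrac{\kappa}{2}(q^\top\xi-\chi)^2$$
is positive definite on the state space. Along the linearization, its derivative is
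$$-\eta^\top D\eta-\frac\kappa\tau(q^\top\xi-\chi)^2 .$$

If this derivative vanishes identically, then the battery output is zero, $\Gamma\eta=0$, and $q^\top\xi$ is constant. The motion of $\xi$ modulo $\mathbf 1$ is then a sum of undamped modes with positive frequencies. Each nonzero mode is visible in $q^\top\xi$ by Lemma 3, so all of them vanish. It follows that $\xi=0$ modulo $\mathbf 1$, $\eta=0$ and $\chi=0$.

By LaSalle's principle, the linearization is Hurwitz. Convergence is therefore exponential, and $y$ is integrable. This proves (a).

For (b), a Hurwitz equilibrium persists under $C^1$-small perturbations and attracts a fixed neighborhood. A compact subset of $\Omega$ enters a smaller neighborhood within a uniform time. Continuous dependence on the vector field over that time proves the claim. $\square$

**Remark 4.** Part (b) covers sufficiently small line conductances. If $D=0$, it also covers a small negative damping $-\gamma M$ at all generators. In that case both statements concern motion relative to the center of inertia, which equal and opposite battery injections cannot influence. If $D\ne0$, part (b) allows small negative damping at all the undamped generators.

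### 4.3 Steering and State Reconstruction

The same line can also be used to steer and to observe an undamped grid.

**Theorem 5.** *Fix a connected graph and the inertias, and let $D=0$. The following holds for all $(K,p)$ outside a proper algebraic set. Let $\Omega_0$ be a well of $H$ at level $c$ containing exactly one power flow solution $\bar z$, and let $l$ be any line.*

*(a) For every $b>0$, any two states in $\Omega_0$ can be joined in finite time, within $\Omega_0$, by a battery signal on line $l$ with $|y|\le b$.*

*(b) Put $\widehat H=H-H(\bar z)$ and $\widehat c=c-H(\bar z)$. Consider two uncontrolled trajectories in $\Omega_0$ whose values of $\widehat H$ sum to less than $\widehat c$. If they have the same angle across line $l$ on some time interval, then they coincide modulo $2\pi$.*

*Proof.* Take $(K,p)\notin\mathcal A$. By Lemma 3 and the Hautus test, the linearization at $\bar z$ is controllable from $y$ and observable from $u_l$.

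(a) Theorem 4 steers the initial state arbitrarily close to $\bar z$ within $\Omega_0$. The undamped equations and $\Omega_0$ are invariant under reversal of time and of $\omega$. Thus the target state can likewise be reached from states arbitrarily close to $\bar z$.

If the linearization at an equilibrium is controllable, any two sufficiently close states can be joined in an arbitrarily short time by an arbitrarily small control (Coron, 2007, Chapter 3). The connecting trajectory stays near $\bar z$. Concatenating the three pieces proves (a).

(b) Let $Z$ be the set of pairs of states, with angles taken modulo $2\pi$, whose uncontrolled trajectories have the same $u_l$ for all time. As in Lemma 2, these sets form a semialgebraic family. Let $Z'$ be the closure of $Z$ with the diagonal removed. The sets $Z'$ are invariant, and they form a semialgebraic family by (F1). Observability of the linearization implies $(\bar z,\bar z)\notin Z'$.

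Apply Lemma 1 to this family and to
$$G(z,z')=\widehat H(z)+\beta\widehat H(z'),$$
with $\beta$ included among the parameters. It gives finitely many pairs $(k,k')\neq0$. Enlarge $\mathcal A$ by the hyperplanes orthogonal to those vectors $k$ and $k'$ that are nonzero, for each choice of $l$. Then $k^\top p+\beta k'^\top p\ne0$ for all these pairs, except at finitely many values of $\beta$.

Suppose that the two given trajectories differ modulo $2\pi$. By analyticity their line angles agree for all time, so the pair lies in $\widetilde Z'$. Choose an admissible $\beta$ so close to $1$ that the pair belongs to
$$Y=\widetilde Z'\cap\{(z,z')\in\Omega_0\times\Omega_0:\ G<\min(1,\beta)\,\widehat c\}.$$
This set is invariant and relatively open. Since $\widehat H\ge0$ on $\Omega_0$, the sublevel sets of $G$ in $Y$ below $\min(1,\beta)\,\widehat c$ are compact. Hence $G$ attains its minimum on $Y$.

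Theorem 1 gives a pair in $Y$ whose angles are constant. This pair must be $(\bar z,\bar z)$, which is a contradiction. $\square$

## 5. Conclusion

For lossless swing networks whose injections avoid finitely many rational hyperplanes, local asymptotic stability extends to every energy well that contains no other equilibrium. For generic capacities and injections on any connected graph, one saturated NI line controller is therefore enough to recover such a well, even without generator damping.

The results are qualitative. They give no lower bound on the decay rate or on the robustness margin, and both may be very small in a large grid. We have not excluded hidden motions outside the wells, and we do not know whether Assumption 2 can be removed from Theorem 2. These questions, and the dependence of the decay rate on the number of converted lines, remain open.
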